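\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\h}[1]{\hat{#1}}
\newcommand{\Gs}{G^{\star}}

\title[Accuracy of conditional empirical likelihood]{Berry--Esseen Bounds and Edgeworth Expansions for the Conditional Empirical Likelihood Estimator under Third Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chaudhuri and Handcock showed that their conditional empirical likelihood estimator and its Lagrange multiplier are asymptotically normal and independent. We prove that, under the same assumptions, the joint normal approximation has error $O(n^{-1/2})$ uniformly over convex sets, with either the true or the estimated variances. With only $s\in(2,3)$ moments the error is $O(n^{1-s/2})$. These exponents are optimal. For a non-lattice estimating function with three moments we find the leading error term, and show that it can be removed using the sample alone. The resulting one-sided confidence limits have coverage error $o(n^{-1/2})$. The correction is worked out for a proportion estimated from an unequal probability sample.
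\end{abstract}

\maketitle

\section{Introduction}
Models fitted to survey data are usually reported with confidence intervals based on a normal limit. When the selection probabilities are unequal, the weighted estimating functions are often skewed and have few finite moments. It is then important to know how accurate the normal approximation is, and to know this without assuming moments of high order.

Chaudhuri and Handcock (2018), henceforth CH, combine the sample likelihood of Pfeffermann, Krieger and Rinott (1998) with empirical likelihood (Owen, 2001). Their main result, Theorem 5.1, follows Qin and Lawless (1994). For independent observations with three moments, it gives consistency and independent normal limits for the estimator and the Lagrange multiplier. It gives no rate. Related first-order theory includes design-based inference (Oguz-Alper and Berger, 2016), the use of population level information (Chaudhuri, Handcock and Rendall, 2022), efficiency (Morikawa, Terada and Kim, 2022) and global consistency (Liang and Chen, 2023).

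Higher-order properties of empirical likelihood have been studied under much stronger conditions. Newey and Smith (2004) derive stochastic expansions and biases. DiCiccio, Hall and Romano (1991), Chen and Cui (2007) and Kundhi and Rilstone (2012) use Edgeworth expansions. These go to a higher order than ours, but their validity rests on Cram\'er's condition and on many more moments and derivatives.

Results under minimal moments are known for scalar statistics. For Student's statistic, Bentkus and G\"otze (1996) prove the Berry--Esseen bound, and Hall (1987) and Bloznelis and Putter (2003) prove Edgeworth expansions. Babu and Bai (1993) treat real functions of sample means, and Bentkus, Bloznelis and G\"otze (1997) give a Berry--Esseen bound for scalar $M$-estimators. In several dimensions, Shao and Zhang (2022) obtain bounds over convex sets for $M$-estimators under higher moments. Liu, Shao, Shi and Xu (2026) obtain Berry--Esseen bounds for Hotelling's statistic, which correspond to centred balls and to the estimation of a mean.

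In this article we show that the assumptions of CH already imply the optimal rate $n^{-1/2}$ over all convex sets. The result holds jointly for the estimator and the multiplier, allows nonlinear and over-identified equations, and allows estimated variances. A non-lattice condition then yields a one-term Edgeworth expansion and a feasible correction, with no further moment or derivative. To our knowledge these results are new for empirical likelihood estimators even under equal probability sampling. Like the theorem of CH, they concern independent observations. They cover Poisson sampling at any sampling fraction, but not dependent fixed-size designs.

We first specify the model and the estimator. We then represent the estimator as a random matrix times a normalised sum, with a remainder which is small in mean. The distributional results follow from a general lemma on such statistics. We close with the estimation of a proportion. All proofs are in the Appendix.

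\section{Model and Design Specification}
\subsection{Notation and model}
An observation $V$ has population distribution $F^0$. The parameter $\theta_0\in\mathbb R^p$ satisfies $E_{F^0}[\psi_{\theta_0}(V)]=0$, where $\psi$ has $r\ge p$ components. The conditional visibility $\nu(V)>0$ is, up to a constant factor, the conditional expectation of the inclusion probability given $V$. As in the theorem of CH, it is taken as known. We put
\[
f(v,\theta)=\psi_\theta(v)/\nu(v),
\]
and write $\dot f$ and $\ddot f$ for its first two derivatives in $\theta$.

The Euclidean norm of any array is $|\cdot|$, and $\bar b=n^{-1}\sum_{i=1}^nb(V_i)$. The class of convex Borel subsets of $\mathbb R^r$ is $\mathcal K$. The standard normal law and density, in any dimension, are $\Phi$ and $\phi$. Positive constants $c,C$ may change from line to line and may depend on the model, but not on $n$.

\subsection{Design specification}
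We suppose that $V_1,\ldots,V_n$ are independent with a common law $P$, and write $E$ for the corresponding expectation. CH state their theorem with $n$ equal to the population size $N$ and $P$ the population law. Our results hold for any $P$ satisfying the conditions below. In particular they apply to the realised sample, through the following standard fact.

\begin{lemma}\label{lem:poisson}
Let $(V_i,D_i)$, $i\le N$, be i.i.d., where $D_i$ holds the design variables. Given the population, select the units independently with probabilities $c_N\pi(D_i)\le1$, and let $\nu(V)=E_{F^0}[\pi(D)\mid V]$. Given the sample size $n$, the selected observations are i.i.d.\ with law $dP=\nu\,dF^0/\int\nu\,dF^0$, and $Ef(V,\theta_0)=0$.
\end{lemma}

\subsection{Regularity conditions}
Fix $s\in(2,3]$ and let $\tau_n=n^{1-s/2}$. We assume throughout:
\begin{itemize}
\item[B.1.] The parameter space $\Theta$ is compact with $\theta_0$ in its interior, $f(v,\cdot)$ is continuous, and $Ef(V,\theta)=0$ if and only if $\theta=\theta_0$.
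\item[B.2.] The function $f(v,\cdot)$ is twice continuously differentiable on a closed ball $\Theta_0\subseteq\Theta$ centred at $\theta_0$. For some $\Lambda=\Lambda(v)\ge1$ with $E\Lambda^s<\infty$, we have $|f|\le\Lambda$ on $\Theta$, and $|\dot f|\le\Lambda^2$ and $|\ddot f|\le\Lambda^3$ on $\Theta_0$.
\item[B.3.] The matrix $\Gs=E[f(V,\theta_0)f(V,\theta_0)^T]$ is positive definite, and $G=E\dot f(V,\theta_0)$ has rank $p$.
\end{itemize}
Assumptions A.1--A.6 of CH consist of independent and identically distributed observations, $Ef(V,\theta_0)=0$, B.3, and the following. Near $\theta_0$, $f$ is twice continuously differentiable, and $|f|^3$, $|\dot f|$ and $|\ddot f|$ have integrable envelopes.

\begin{lemma}\label{lem:implies}
Assumptions A.1--A.6 of CH imply B.1--B.3 with $s=3$, for any sufficiently small closed ball $\Theta$ centred at $\theta_0$.
\end{lemma}

For the Edgeworth expansion we shall also require the non-lattice condition
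\begin{equation}\label{eq:NL}
\big|E\exp\{\ii t^Tf(V,\theta_0)\}\big|<1\qquad\text{for all }t\ne0.
\end{equation}
This is weaker than Cram\'er's condition, and it does not involve the derivatives or the products of the components of $f$.

\section{The conditional empirical likelihood estimator}
For each $\theta$, CH maximise $\sum_i\log(n\nu_iw_i/\sum_j\nu_jw_j)$ over probability vectors $w$ with $\sum_iw_i\psi_\theta(V_i)=0$, where $\nu_i=\nu(V_i)$. In terms of the probabilities $\nu_iw_i/\sum_j\nu_jw_j$, this is the ordinary empirical likelihood for $f$. By the usual duality (Owen, 2001) the maximum equals $-n\ell(\theta)$, where
\[
\ell(\theta)=\sup_{\kappa\in\mathbb R^r}\frac1n\sum_{i=1}^n\log\{1+\kappa^Tf(V_i,\theta)\}
\]
and $\log x=-\infty$ for $x\le0$. Denote the maximiser by $\kappa(\theta)$. The function $\ell$ is lower semicontinuous. Let $\h\theta$ be any measurable minimiser of $\ell$ over $\Theta$, and let $\h\kappa=\kappa(\h\theta)$.

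We write $\zeta=(\kappa,h)$ with $h=\theta-\theta_0$, and $\h\zeta=(\h\kappa,\h h)$. With $f$ and its derivatives evaluated at $(v,\theta_0+h)$, put
\[
\omega=(1+\kappa^Tf)^{-1},\qquad \gamma(v,\zeta)=(\omega\dot f,\ \omega^2ff^T),\qquad (\h G,\h G^\star)=\bar\gamma(\h\zeta).
\]
The asymptotic variances in the theorem of CH are
\[
\Sigma_\theta=\{G^T(\Gs)^{-1}G\}^{-1},\qquad
\Sigma_\kappa=(\Gs)^{-1}-(\Gs)^{-1}G\Sigma_\theta G^T(\Gs)^{-1}.
\]
Substituting $(\h G,\h G^\star)$ gives $\h\Sigma_\theta$ and $\h\Sigma_\kappa$. The matrix $\h\Sigma_\theta/n$ is exactly the sandwich estimator $\h V_{CE}$ of CH.

The matrix $\Sigma_\kappa$ has rank $r-p$, so only $r-p$ coordinates of the multiplier can be standardised. Fix an $r\times(r-p)$ matrix $B$ with $B^T\Sigma_\kappa B$ nonsingular. Define the $r\times(r+p)$ matrix $H=H(G,\Gs)$ by
\[
H\zeta=\big(\Sigma_\theta^{-1/2}h,\ (B^T\Sigma_\kappa B)^{-1/2}B^T\kappa\big).
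\]
Here $\Sigma^{-1/2}$ is the inverse of the lower triangular Cholesky factor. The second block is omitted if $r=p$. The standardised and the studentised estimators are
\[
T^\circ=\sqrt n\,H\h\zeta\qquad\text{and}\qquad T=\sqrt n\,H(\h G,\h G^\star)\h\zeta .
\]
A statistic is set to zero when it is undefined. The first coordinate of $T$ is the usual $t$-ratio for the first coordinate of $\theta$.

\section{A second-order characterisation of the estimator}
\subsection{Negligible remainders}
Choose $\eta_n\to0$ so slowly that $\eta_n\ge1/\log n$ and $\eta_n^{-s}E[\Lambda^s;\Lambda>\eta_n\sqrt n]\to0$. Let $P_n$ and $E_n$ refer to independent observations drawn from $P$ conditioned on $\Lambda\le\eta_n\sqrt n$. The two laws of the whole sample differ in total variation by at most $nP(\Lambda>\eta_n\sqrt n)=o(\tau_n)$. We may therefore work under $P_n$. We say that an event holds \emph{with high probability} if its complement has probability $o(\tau_n)$.

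With $f=f(v,\theta_0)$, put
\[
M=\begin{pmatrix}-\Gs&G\\G^T&0\end{pmatrix},\qquad
z(v)=-M^{-1}\begin{pmatrix}f\\0\end{pmatrix}
=\begin{pmatrix}\Sigma_\kappa f\\-\Sigma_\theta G^T(\Gs)^{-1}f\end{pmatrix},
\]
and let $X=Hz$ and $W=\sqrt n\,\bar X$. Since $\Sigma_\kappa G=0$ and $\Sigma_\kappa\Gs\Sigma_\kappa=\Sigma_\kappa$, we have $EX=0$ and $EXX^T=\Id$. Thus $X$ is an invertible linear image of $f$, and $z=QX$ for a constant matrix $Q$ with $HQ=\Id$.

For random arrays depending on $n$, write $Y\approx Y'$ if, for some fixed $k$ and with high probability,
\begin{equation}\label{eq:approx}
|Y-Y'|\le(1+|W|)^k\rho,\qquad \rho=\Big|\sum_{i=1}^nb_n(V_i)\Big|^2+\sum_{i=1}^nc_n(V_i).
\end{equation}
Here $b_n$ is vector valued, $E_nb_n=0$, $c_n\ge0$ and $nE_n(|b_n|^2+c_n)=o(\tau_n)$. The relation is preserved by addition, and by multiplication by factors bounded by a polynomial in $|W|$. A subscript $I\subseteq\{1,\ldots,n\}$ restricts the sums in a statistic to $I$, without changing the normalisation.

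\begin{lemma}\label{lem:calc}
Let $\Gamma=n^{-3/2}\sum_i\Lambda(V_i)^3$.
\begin{enumerate}
\item For every $k$, $\max_IE_n[(1+|W_I|)^k\rho_I]=o(\tau_n)$. Hence, if $Y\approx0$, then $|Y|\le c$ with high probability for each $c>0$, and $|Y|^2\approx0$.
\item We have $n^{-1}\approx0$, $\Gamma^2\approx0$, and $|\bar b-Eb|^2\approx0$ whenever $|b|\le C\Lambda^2$. If $s<3$, then $\Gamma\approx0$.
\item If $s=3$, then $n^{-1/2}|\bar b-Eb|\approx0$ for every integrable $b$, and $n^{-1/2}\bar e_n\approx0$ for any functions $e_n\ge0$ with $Ee_n\to0$.
\end{enumerate}
\end{lemma}

\subsection{The representation}
Let $\varepsilon=(1+|W|)/\sqrt n$.

\begin{lemma}\label{lem:local}
There is a constant $C$ such that, with high probability, every minimiser of $\ell$ satisfies $|\h\zeta|\le C\varepsilon$ and solves the estimating equations
\begin{equation}\label{eq:ee}
\sum_{i=1}^n\omega f\,\big|_{(V_i,\h\zeta)}=0,\qquad \h G^T\h\kappa=0.
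\end{equation}
Moreover, for each $c>0$, with high probability $\varepsilon\max_i\Lambda(V_i)\le c$ and $\varepsilon\le n^{-3/8}$.
\end{lemma}

CH maximise the likelihood over the ball $|\theta-\theta_0|\le n^{-1/3}$. By Lemma \ref{lem:local}, their maximisers and ours are the same with high probability. The results below therefore hold for their estimator as well.

Let $m(v,\zeta)$ be the Hessian of $\log(1+\kappa^Tf)$ with respect to $\zeta$, that is,
\[
m=\begin{pmatrix}-\omega^2ff^T&\omega\dot f-\omega^2f\kappa^T\dot f\\
(\omega\dot f-\omega^2f\kappa^T\dot f)^T&\omega\sum_j\kappa_j\ddot f_j-\omega^2\dot f^T\kappa\kappa^T\dot f\end{pmatrix}.
\]
Then $Em(V,0)=M$. For $\varphi\in\{m,\gamma\}$, let $D\varphi=E[\partial_\zeta\varphi(V,0)]$ if $s=3$, and $D\varphi=0$ if $s<3$. Put $\varphi^\flat(v)=\varphi(v,0)-E\varphi(V,0)$ and $\varphi^\sharp(v)=(D\varphi)z(v)$. With $\dot H[\cdot]$ denoting the differential of $H$ at $(G,\Gs)$, define the $r\times r$ matrices
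\begin{equation}\label{eq:A}
A^\circ(v)=-HM^{-1}\{m^\flat(v)+\tfrac12m^\sharp(v)\}Q,\qquad
A(v)=A^\circ(v)+\dot H[\gamma^\flat(v)+\gamma^\sharp(v)]\,Q .
\end{equation}
Both have mean zero and are bounded by $C\Lambda^2$.

\begin{theorem}\label{thm:rep}
Under B.1--B.3, $T^\circ\approx(\Id+\overline{A^\circ})W$ and $T\approx(\Id+\bar A)W$.
\end{theorem}

\section{Asymptotic properties and corrected confidence limits}
\subsection{Accuracy of the normal approximation}
When $s=3$, define
\begin{equation}\label{eq:coef}
\beta=E[AX],\qquad \Xi_{jkl}=E\big[\tfrac16X_jX_kX_l+A_{jk}X_l\big],
\end{equation}
and
\[
q(x)=\beta^Tx+\sum_{j,k,l}\Xi_{jkl}\,(x_jx_kx_l-\delta_{jk}x_l-\delta_{jl}x_k-\delta_{kl}x_j),
\]
where $\delta_{jk}$ is Kronecker's symbol. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose B.1--B.3 hold.
\begin{enumerate}
\item We have
\[
\sup_{K\in\mathcal K}|P(T\in K)-\Phi(K)|=O(n^{1-s/2}).
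\]
In particular, the error is $O(n^{-1/2})$ under A.1--A.6 of CH.
\item If $s=3$ and \eqref{eq:NL} holds, then
\[
\sup_{K\in\mathcal K}\Big|P(T\in K)-\int_K\{1+n^{-1/2}q(x)\}\phi(x)\,dx\Big|=o(n^{-1/2}).
\]
\end{enumerate}
Both statements hold for $T^\circ$, with $A^\circ$ in place of $A$.
\end{theorem}

Taking $K$ to be a product of convex sets gives a rate for the asymptotic independence of $\h\theta$ and $\h\kappa$. Since $q$ is odd, the error in the second case is $o(n^{-1/2})$ on convex sets symmetric about the origin. Under Poisson sampling, Lemma \ref{lem:poisson} gives the theorem conditionally on $n$, with constants not depending on $N$.

The matrix $A$ need only have $s/2\le3/2$ moments. Thus $\bar AW$ can be of much larger order than $n^{-1/2}$, and it cannot be treated as an error term. The next lemma deals with this difficulty.

\begin{lemma}\label{lem:general}
Let $A$ be any $r\times r$ matrix function with $EA=0$ and $|A|\le C\Lambda^2$. Then both conclusions of Theorem \ref{thm:main} hold for any statistic $T\approx(\Id+\bar A)W$, with $q$ computed from this $A$.
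\end{lemma}

The lemma also applies to the likelihood ratios $R_1=2n\{\ell(\theta_0)-\ell(\h\theta)\}$ and $R_2=2n\ell(\h\theta)$. The first gives confidence regions for $\theta_0$, and the second tests the over-identifying constraints.

\begin{corollary}\label{cor:lr}
Under B.1--B.3,
\[
\sup_{x,y\ge0}\big|P(R_1\le x,R_2\le y)-P(\chi^2_p\le x)P(\chi^2_{r-p}\le y)\big|=O(n^{1-s/2}).
\]
If $s=3$ and \eqref{eq:NL} holds, the error is $o(n^{-1/2})$.
\end{corollary}

\subsection{A correction computed from the sample}
The coefficients \eqref{eq:coef} are functions of the expectations at $\theta_0$ of
\begin{equation}\label{eq:list}
\dot f,\quad f\otimes f,\qquad \ddot f,\quad f\otimes\dot f,\quad f\otimes f\otimes f .
\end{equation}
They are linear in the last three expectations, with coefficients which are smooth in the first two. Let $\h\beta$ and $\h\Xi$ be obtained by substituting the sample means of \eqref{eq:list} at $\h\theta$.

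Inverting an estimated expansion is a classical idea (Hall, 1983). The usual argument needs the estimated coefficients to be accurate outside an event of probability $o(n^{-1/2})$, which three moments do not guarantee. Lemma \ref{lem:general} avoids this requirement.

\begin{theorem}\label{thm:corr}
Suppose B.1--B.3 hold with $s=3$, together with \eqref{eq:NL}. Define
\[
\tilde T_j=T_j-n^{-1/2}\Big\{\h\beta_j+\sum_{k,l}\h\Xi_{jkl}(T_kT_l-\delta_{kl})\Big\},\qquad j=1,\ldots,r.
\]
Then $\sup_{K\in\mathcal K}|P(\tilde T\in K)-\Phi(K)|=o(n^{-1/2})$. Furthermore, for each real $x$,
\begin{equation}\label{eq:onesided}
P\Big(\theta_{0,1}\ge\h\theta_1-(\h\Sigma_{\theta,11}/n)^{1/2}\big[x+n^{-1/2}\{\h\beta_1+\h\Xi_{111}(x^2-1)\}\big]\Big)=\Phi(x)+o(n^{-1/2}).
\end{equation}
\end{theorem}

\subsection{Sharpness}
Under the conditions of Theorem \ref{thm:main}(2), the error of the normal approximation has exact order $n^{-1/2}$ whenever $q\not\equiv0$.

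For the other conditions, take $\nu\equiv1$ and $\psi_\theta=y-\theta$. Outside an event of probability $O(n^{-1})$, $T^\circ$ is the standardised mean and $T$ is Student's statistic. If $y$ is binary, both have an atom of mass at least $cn^{-1/2}$. So \eqref{eq:NL} cannot be omitted.

Now let $y$ have mean zero and finite positive variance. Ibragimov (1966) shows, for $0<\delta<1$, that the Kolmogorov error for $T^\circ$ is $O(n^{-\delta/2})$ only if $E[y^2;|y|>x]=O(x^{-\delta})$. The results of Hall and Wang (2004) bound the Kolmogorov error for $T$ below by $cnP(|y|>C\sqrt n)-O(n^{-1/2})$. Take $y$ symmetric with $P(|y|>x)=x^{-a}$ for $x\ge1$, where $s<a<3$. As $a$ can be arbitrarily close to $s$, the exponent $1-s/2$ cannot be improved. In particular, no moment of order below three ensures the rate $n^{-1/2}$.

\section{Illustration in the estimation of a proportion}
CH apply their method to the proportion of counties won by a candidate. Here $y$ is binary, $\psi_\theta=y-\theta$, $\Theta=[0,1]$ and $0<\theta_0<1$. The estimator is H\'ajek's, $\h\theta=\sum_iy_i\nu_i^{-1}/\sum_i\nu_i^{-1}$.

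Consider Poisson sampling. With $\Lambda=\max(1,\nu^{-1})$, B.2 holds if $E_{F^0}[\nu^{1-s}]<\infty$. Condition \eqref{eq:NL} holds if $\nu$ has a continuous distribution. Suppose both hold, with $s=3$. We have $X=f/(Ef^2)^{1/2}$. Put $\mu_3=EX^3$ and $\lambda=E[X/\nu]/E[1/\nu]$. Formula \eqref{eq:A} reduces to $A=\lambda X-(X^2-1)/2$. Hence $\beta=\lambda-\mu_3/2$ and $\Xi_{111}=\lambda-\mu_3/3$, and uniformly in $x$,
\[
P(T\le x)=\Phi(x)+n^{-1/2}\phi(x)\big\{\tfrac16\mu_3(2x^2+1)-\lambda x^2\big\}+o(n^{-1/2}).
\]
The term in $\mu_3$ is the familiar one for Student's statistic. The term in $\lambda$ comes from the unequal weights.

Write $e_i=(y_i-\h\theta)/\nu_i$ and $S^2=\sum_ie_i^2$. By \eqref{eq:onesided}, the lower confidence limit
\[
\h\theta-\frac{S}{\sum_i\nu_i^{-1}}\left\{x+x^2\,\frac{\sum_ie_i\nu_i^{-1}}{S\sum_i\nu_i^{-1}}-\frac{2x^2+1}{6}\,\frac{\sum_ie_i^3}{S^3}\right\}
\]
has coverage $\Phi(x)+o(n^{-1/2})$. The only moment condition used is $E_{F^0}[\nu^{-2}]<\infty$.

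\appendix
\section{Proofs}
Throughout, $n$ is sufficiently large and $\Lambda_i=\Lambda(V_i)$. The choice of $\eta_n$ gives $n^{1-j/2}E[\Lambda^j;\Lambda>\eta_n\sqrt n]=o(\tau_n)$ for $j=0,1,2$. Together with the bound $\Lambda\le\eta_n\sqrt n$ under $P_n$, this yields
\begin{equation}\label{eq:trunc}
\begin{aligned}
n^{1-j/2}|E_nb-Eb|&=o(\tau_n)&&\text{if }|b|\le C\Lambda^j,\ j=1,2,\\
n^{1-j/2}E_n\Lambda^j&\le C\eta_n^{j-s}\tau_n&&\text{if }j\ge3.
\end{aligned}
\end{equation}
The summands $x_i=X(V_i)/\sqrt n$ of $W$ satisfy $|x_i|\le1$, $nE_n|x_i|^2=O(1)$ and $n|E_nx_i|=o(1)$. By Rosenthal's inequality, each moment of $W_I$ is bounded uniformly in $n$ and $I$.

\medskip\noindent{\bf Proof of Lemma \ref{lem:poisson}}
\begin{proof}
The pairs formed by $V_i$ and its selection indicator are i.i.d. Given all the indicators, the selected observations are therefore independent, and each has law $P$ by Bayes' rule. Finally, $Ef(V,\theta_0)=E_{F^0}[\psi_{\theta_0}]/\int\nu\,dF^0=0$.
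\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:implies}}
\begin{proof}
Let $\mathcal G$ and $\mathcal H$ be integrable envelopes of $|f|^3$ and $|\ddot f|$ on $|\theta-\theta_0|\le2d$. Put $\Lambda_0=1+\mathcal G^{1/3}+\mathcal H^{1/3}$. For $|\theta-\theta_0|\le d$ and a unit vector $e$, Taylor's formula with step $u=d/\Lambda_0$ gives
\[
|\dot f(v,\theta)e|\le2\Lambda_0/u+u\Lambda_0^3/2\le C\Lambda_0^2 .
\]
So B.2 holds with $\Lambda=C\Lambda_0$. The map $\theta\mapsto Ef(V,\theta)$ has derivative $G$ of rank $p$ at $\theta_0$, so its zero at $\theta_0$ is isolated.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:calc}}
\begin{proof}
(1) Let $g(w)=(1+|w|^2)^k$, $b_i=b_n(V_i)$ and $c_i=c_n(V_i)$. Since $|x_i|\le1$, we have $g(W_I)\le Cg(W_{I\setminus\{i\}})$. Thus
\[
E_n[g(W_I)(|b_i|^2+c_i)]\le CE_n(|b_n|^2+c_n).
\]
For distinct $i,j\in I$, put $w=W_{I\setminus\{i,j\}}$. As $b_i$ and $b_j$ are centred,
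\[
E_n[g(W_I)b_i^Tb_j]=E_n\big[\{g(w+x_i+x_j)-g(w+x_i)-g(w+x_j)+g(w)\}b_i^Tb_j\big].
\]
The expression in braces is at most $Cg(w)|x_i||x_j|$ in absolute value. The expectation is therefore bounded by $C(E_n|x_1||b_1|)^2\le Cn^{-1}E_n|b_n|^2$. Summing proves the first claim. Markov's inequality gives the second, and the third follows because $|Y|^2\le|Y|$ when $|Y|\le1$.

(2) A deterministic term of order $o(\tau_n)$ can be absorbed in $c_n$. For $|\bar b-Eb|^2$ take $b_n=\sqrt2(b-E_nb)/n$, and use \eqref{eq:trunc} with $j=2,4$. For $\Gamma^2$ take $b_n=\sqrt2n^{-3/2}(\Lambda^3-E_n\Lambda^3)$, and use $j=3,6$. For $\Gamma$ with $s<3$ take $c_n=n^{-3/2}\Lambda^3$.

(3) For the second claim take $c_n=n^{-3/2}e_n$. For the first, let $b'=b\mathbf 1\{|b|\le n^{1/8}\}$ and $e_n=|b-b'|$. Then
\[
n^{-1/2}|\bar b-Eb|\le n^{-1}+|\overline{b'}-E_nb'|^2+n^{-1/2}\bar e_n+n^{-1/2}|E_nb'-Eb| .
\]
The square has expectation at most $n^{-3/4}$. By dominated convergence, $Ee_n\to0$ and $E_nb'\to Eb$.
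\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:local}}
\begin{proof}
We have $(\varepsilon\max_i\Lambda_i)^6\le(1+|W|)^6\Gamma^2\approx0$, and all moments of $W$ are bounded. This proves the last assertion.

Let $\varphi(v,\theta)$ be continuous in $\theta$ on a compact set and bounded by $C\Lambda^2$. By dominated convergence, each entry of this family is covered by finitely many brackets of arbitrarily small $L^1(P)$ width, with end points bounded by $C\Lambda^2$. Apply Lemma \ref{lem:calc} to the end points. For each $c>0$ it gives $\sup_\theta|\bar\varphi(\theta)-E\varphi(V,\theta)|\le c$ with high probability.

Use this for $f$, $\dot f$, $ff^T$ and $\Lambda^2$, shrinking $\Theta_0$ if necessary. For some $c_1>0$, with high probability, $\overline{\Lambda^2}\le C$, $|\bar f(\theta)|\ge c_1$ outside $\Theta_0$, and
\[
\overline{ff^T}(\theta)\ge c_1\Id,\qquad |\bar f(\theta)-\bar f(\theta_0)|\ge c_1|\theta-\theta_0|\qquad(\theta\in\Theta_0).
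\]
We work on this event, with $\varepsilon\max_i\Lambda_i$ below a sufficiently small constant. Recall that $x-x^2\le\log(1+x)\le x-x^2/4$ for $|x|\le1/2$.

Suppose $\theta\in\Theta_0$ and $|\bar f(\theta)|\le C_1\varepsilon$, for a fixed $C_1$. The strictly concave function of $\kappa$ defining $\ell(\theta)$ vanishes at zero and is negative on the sphere $|\kappa|=5C_1\varepsilon/c_1$. Hence $\kappa(\theta)$ exists, is unique, and
\begin{equation}\label{eq:kappa}
|\kappa(\theta)|\le5C_1\varepsilon/c_1 .
\end{equation}
This applies at $\theta_0$, so $\ell(\theta_0)\le\kappa(\theta_0)^T\bar f(\theta_0)\le C\varepsilon^2$. For any $\theta\in\Theta$, choosing $\kappa$ of length $\varepsilon$ in the direction of $\bar f(\theta)$ gives $\ell(\theta)\ge\varepsilon|\bar f(\theta)|-C\varepsilon^2$.

A minimiser thus has $|\bar f(\h\theta)|\le C\varepsilon$. It lies in $\Theta_0$, satisfies $|\h h|\le C\varepsilon$, and \eqref{eq:kappa} applies to it. By the implicit function theorem $\kappa(\theta)$ is continuously differentiable near $\h\theta$. The first-order conditions in $\kappa$ and $\theta$ are \eqref{eq:ee}.
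\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:rep}}
\begin{proof}
Let $\varphi\in\{m,\gamma\}$. The explicit formulae and B.2 give, for a small constant $c$,
\[
|\varphi(v,0)|\le C\Lambda^2,\qquad |\varphi(v,\zeta)-\varphi(v,0)|\le C\Lambda^3|\zeta|\quad\text{if }\Lambda|\zeta|\le c.
\]
Also $\varphi(v,\cdot)$ is differentiable at zero. No third derivative of $f$ is needed here, because the continuous function $\ddot f$ occurs only multiplied by $\kappa$. We claim that, for any fixed $C_1$,
\begin{equation}\label{eq:plug}
\sup_{|\zeta|\le C_1\varepsilon}|\bar\varphi(\zeta)-\bar\varphi(0)-(D\varphi)\zeta|\approx0 .
\end{equation}
If $s<3$, the left side is at most $C(1+|W|)\Gamma$ with high probability. If $s=3$, let $e_n(v)$ be the supremum of
\[
|\varphi(v,\zeta)-\varphi(v,0)-\partial_\zeta\varphi(v,0)\zeta|/|\zeta|
\]
over $0<|\zeta|\le\min(n^{-1/4},c/\Lambda)$. Then $e_n\le C\Lambda^3$ and $e_n\to0$ pointwise, so $Ee_n\to0$. With high probability the left side of \eqref{eq:plug} is at most $C_1\varepsilon\{\bar e_n+|\overline{\partial_\zeta\varphi}(0)-D\varphi|\}$. In both cases Lemma \ref{lem:calc} proves the claim.

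Put $\h M=\int_0^1\bar m(u\h\zeta)\,du$. By \eqref{eq:plug},
\[
\h M\approx M+\overline{m^\flat}+\tfrac12(Dm)\h\zeta .
\]
Thus $|\h M-M|^2\approx0$, and $\h M$ has a bounded inverse with high probability. Equations \eqref{eq:ee} say that the gradient of $n^{-1}\sum_i\log\{1+\kappa^Tf(V_i,\theta_0+h)\}$ vanishes at $\h\zeta$. At $\zeta=0$ this gradient is $(\bar f(\theta_0),0)=-M\bar z$. Hence $\h M\h\zeta=M\bar z$, that is,
\begin{equation}\label{eq:exact}
\sqrt n\,\h\zeta=\h M^{-1}MQW .
\end{equation}
In particular, $|\h\zeta-\bar z|\le C(|\h M-M|^2+|\bar z|^2)\approx0$. Substituting in \eqref{eq:plug},
\[
\h M\approx M+\overline{m^\flat}+\tfrac12\overline{m^\sharp},\qquad
(\h G,\h G^\star)\approx(G,\Gs)+\overline{\gamma^\flat}+\overline{\gamma^\sharp}.
\]

Say that $Y$ is \emph{linearisable at $Y_0$} if $Y\approx Y_0+\bar b$ with $Eb=0$ and $|b|\le C\Lambda^2$. Then $|Y-Y_0|^2\approx0$. If $g$ is twice continuously differentiable near $Y_0$, Taylor's formula therefore gives $g(Y)\approx g(Y_0)+\dot g(Y_0)\bar b$. It follows that
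\[
H\h M^{-1}MQ\approx\Id+\overline{A^\circ},\qquad H(\h G,\h G^\star)\h M^{-1}MQ\approx\Id+\bar A .
\]
Multiply by $W$ and use \eqref{eq:exact}.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:general}}

The proof adapts several known devices: conditioning to avoid higher moments (Hall, 1987), using a sub-block to control the characteristic function of a quadratic statistic (Bickel, G\"otze and van Zwet, 1986), a differential equation for the characteristic function (Tikhomirov, 1980), and concentration bounds with a random width (Chen and Shao, 2007; Shao and Zhang, 2022).

\begin{proof}
Put $a_i=A(V_i)/n$, $U=\sum_ia_i$ and $T_*=(\Id+U)W$. Then $|a_i|\le C\eta_n^2$, and by \eqref{eq:trunc},
\begin{equation}\label{eq:mom}
\begin{aligned}
n|E_nx_1|+n|E_na_1|+|nE_nx_1x_1^T-\Id|+nE_n|a_1|^2&=o(\tau_n),\\
nE_n|x_1|^3+nE_n|x_1||a_1|+E_n|x_1|+E_n|a_1|&=O(\tau_n).
\end{aligned}
\end{equation}
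All moments of $U_I$ are bounded. By Bennett's inequality, a sum of independent centred variables bounded by $b$, with total variance at most $v$, exceeds $y$ with probability at most $(ev/by)^{y/b}$. Apply this to the entries of $U_I$, with $b=C\eta_n^2$ and $v=\tau_n$. Since $1/\log n\le\eta_n\to0$ and $s>2$,
\begin{equation}\label{eq:bennett}
\max_IP_n(|U_I|>1/8)=O(n^{-j})\qquad\text{for every }j.
\end{equation}

\smallskip\emph{Step 1: the range of frequencies.}
Let $P^\lambda$ be $P$ conditioned on $\Lambda\le\lambda$. Call $\Omega>0$ \emph{admissible} if there are $\lambda$ and $c>0$ such that $P(\Lambda\le\lambda)\ge1/2$ and
\begin{equation}\label{eq:cf}
|E^\lambda e^{\ii u^TX}|\le1-c|u|^2\qquad(|u|\le2\Omega).
\end{equation}
For a large $\lambda_0$, $X$ has a nonsingular covariance under $P^{\lambda_0}$. So some small $\Omega_0$ is admissible.

Under \eqref{eq:NL} every $\Omega$ is admissible. Indeed, for $\lambda\ge\lambda_0$ the law $P^\lambda$ contains $P^{\lambda_0}$ as a component of weight at least $1/2$. Thus \eqref{eq:cf} persists on $|u|\le2\Omega_0$, with $c/2$ in place of $c$. As $\lambda\to\infty$, $P^\lambda\to P$ in total variation. So for large $\lambda$ the modulus is bounded away from one on $2\Omega_0\le|u|\le2\Omega$.

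\smallskip\emph{Step 2: decay of characteristic functions.}
Let $g$ be a polynomial and $L\ge1$ an integer. We show that there are $C$ and $k$ such that, for each admissible $\Omega$ and all large $n$,
\begin{equation}\label{eq:decay}
\Big|E_n\Big[g(w+W_I,a+U_I)\,e^{\ii t^T(\Id+a+U_I)(w+W_I)}\Big]\Big|\le\frac{C(1+|w|)^k}{(1+|t|)^{L}}
\end{equation}
whenever $|I|\ge n/4$, $|a|\le1/4$, $w\in\mathbb R^r$ and $|t|\le\Omega\sqrt n$. The constants $C$ and $k$ do not depend on $\Omega$, although the threshold for $n$ may.

It suffices to prove this with $C$ depending on $\Omega$. Indeed, on $|t|\le\Omega_0\sqrt n$ we may use $\Omega_0$. On the remaining range, the bound with $L+1$ in place of $L$ absorbs any constant for large $n$. We may also assume that $|t|$ exceeds a large constant, because the moments of $W_I$ and $U_I$ are bounded.

Put $n_t=\lceil n/|t|\rceil$, so that $\sqrt n/\Omega\le n_t\le|I|$. Among the first $n_t$ indices of $I$, let $J$ consist of those with $\Lambda_i\le\lambda$. Condition on $J$ and on all observations outside $J$. The observations in $J$ are then i.i.d.\ with law $P^\lambda$. Write
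\[
w+W_I=w_*+W^c,\qquad a+U_I=a_*+U^c,
\]
where $w_*$ and $a_*$ are the conditional means, and $W^c$ and $U^c$ are centred sums over $J$. For every $j$, the conditional $L^j$ norms of $W^c$ and $U^c$ are $O(\sqrt{n_t/n})$ and $O(\sqrt{n_t}/n)$. Also $|U^c|\le Cn_t/n\le1/8$.

Consider the event
\[
|J|\ge n_t/4,\qquad |a_*|\le1/2,\qquad |w_*|\le n^{1/4},
\]
which is determined by the conditioning. By Hoeffding's inequality, \eqref{eq:bennett} and Markov's inequality, its complement has probability at most $C_j(1+|w|)^{4j}n^{-j}$ for every $j$. By the Cauchy--Schwarz inequality, the complement contributes at most the right side of \eqref{eq:decay}. We now work on this event.

The phase in \eqref{eq:decay} is
\[
t^T(\Id+a_*)w_*+\{t^T(\Id+a_*)W^c+t^TU^cw_*\}+t^TU^cW^c .
\]
Each conditional $L^j$ norm of the last term is $O(|t|n_tn^{-3/2})=O(n^{-1/2})$. Replace $\exp(\ii t^TU^cW^c)$ by its Taylor polynomial of degree $2L-1$. The resulting error is at most $C(1+|w|)^kn^{-L}$, which is small enough.

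Up to a conditional constant, the term in braces is $\sum_{j\in J}\xi(V_j)$, where
\[
\xi=u^TX+t^TAw_*/n,\qquad u=(\Id+a_*)^Tt/\sqrt n .
\]
Here $|t|/(2\sqrt n)\le|u|\le2\Omega$, and $|\xi-u^TX|\le C|t|n^{-3/4}$ under $P^\lambda$. The quantity $(1-|E^\lambda e^{\ii\xi}|^2)^{1/2}$ is the standard deviation of $e^{\ii\xi}$. By \eqref{eq:cf} and the triangle inequality, it is at least $c|t|n^{-1/2}-C|t|n^{-3/4}$. Hence
\[
|E^\lambda e^{\ii\xi}|\le\exp(-c|t|^2/n).
\]

What remains is a finite sum of conditional expectations of $\exp\{\ii\sum_J\xi(V_j)\}$ times a monomial in $(W^c,U^c)$. The degrees are at most some $d$ depending only on $g$ and $L$, and the coefficients are at most $C(1+|w_*|)^d(1+|t|)^d$. Split $J$ into $d+1$ parts of nearly equal size, and expand each monomial accordingly. Every resulting product omits at least one part. By independence, that part contributes a factor of modulus at most $\exp(-cn_t|t|^2/n)\le e^{-c|t|}$. The other factors have bounded expectations. This proves \eqref{eq:decay}.

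\smallskip\emph{Step 3: comparison with the normal characteristic function.}
For a function $F$ of $t$, write $F\ll\alpha_n$ if, for every $L$, $F$ and each of its derivatives are $O(\alpha_n(1+|t|)^{-L})$ on $|t|\le\Omega\sqrt n$. Let $\Psi_g(w,a)$ be the expectation in \eqref{eq:decay} with $I=\{2,\ldots,n\}$. Differentiation in $t$, $w$ or $a$ produces expectations of the same form, multiplied by polynomials in $t$. Thus $\Psi_g$ and its derivatives in $(w,a)$ are $\ll1$, uniformly over $|w|\le1$ and $|a|\le1/4$.

By symmetry, Taylor's formula at $(0,0)$ and \eqref{eq:mom},
\begin{equation}\label{eq:Uterm}
E_n[U\,g(W,U)e^{\ii t^TT_*}]=nE_n[a_1\Psi_g(x_1,a_1)]\ll\tau_n .
\end{equation}
Similarly, with $g=1$,
\[
E_n[We^{\ii t^TT_*}]-\nabla_w\Psi_1(0,0)=nE_n[x_1\Psi_1(x_1,a_1)]-\nabla_w\Psi_1(0,0)\ll\tau_n .
\]
Here we expanded to first order in $x_1$, with a remainder of order $|x_1|^2+|a_1|$. Moreover,
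\[
\nabla_w\Psi_1(0,0)-\ii E_n[(\Id+U)^Tt\,e^{\ii t^TT_*}]=\nabla_w\Psi_1(0,0)-E_n\nabla_w\Psi_1(x_1,a_1)\ll\tau_n .
\]
Let $\chi(t)=E_ne^{\ii t^TT_*}$. Since $\nabla\chi=\ii E_n[(W+UW)e^{\ii t^TT_*}]$, the last two displays and \eqref{eq:Uterm} give $F(t):=\nabla\chi(t)+t\chi(t)\ll\tau_n$. Integrating along a ray,
\begin{equation}\label{eq:ode}
\chi(t)-e^{-|t|^2/2}=\int_0^1t^TF(ut)\,e^{-(1-u^2)|t|^2/2}\,du\ll\tau_n .
\end{equation}
For the last bound, use the Gaussian factor when $u\le1/2$ and the decay of $F$ when $u>1/2$.

\smallskip\emph{Step 4: the leading term when $s=3$.}
Fix $t$. The variable $|U|^2$ is bounded by an expression $\rho$ as in \eqref{eq:approx}, so $E_n|UW|^2=o(n^{-1/2})$ by Lemma \ref{lem:calc}(1). Hence
\[
\chi(t)=E_ne^{\ii t^TW}+\ii t^TE_n[UWe^{\ii t^TW}]+o(n^{-1/2}).
\]
Removing the truncation and expanding the characteristic function of $X$,
\[
E_ne^{\ii t^TW}=e^{-|t|^2/2}\{1+\ii^3E(t^TX)^3/(6\sqrt n)\}+o(n^{-1/2}).
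\]
With $\chi_1=E_ne^{\ii t^Tx_1}$, independence gives
\[
E_n[UWe^{\ii t^TW}]=nE_n[a_1x_1e^{\ii t^Tx_1}]\chi_1^{n-1}+n(n-1)E_n[a_1e^{\ii t^Tx_1}]E_n[x_1e^{\ii t^Tx_1}]\chi_1^{n-2}.
\]
By \eqref{eq:mom} and dominated convergence,
\[
n^{3/2}E_n[a_1x_1e^{\ii t^Tx_1}]\to\beta,\quad
n^{3/2}E_n[a_1e^{\ii t^Tx_1}]\to\ii E[A\,t^TX],\quad
nE_n[x_1e^{\ii t^Tx_1}]\to\ii t .
\]
Therefore $\sqrt n\{\chi(t)-\chi_q(t)\}\to0$, where
\[
\chi_q(t)=e^{-|t|^2/2}\Big[1+n^{-1/2}\Big\{\ii t^T\beta+\ii^3\sum_{j,k,l}\Xi_{jkl}t_jt_kt_l\Big\}\Big]
\]
is the Fourier transform of $(1+n^{-1/2}q)\phi$. By \eqref{eq:ode}, $\sqrt n(\chi-\chi_q)\ll1$. The Arzel\`a--Ascoli theorem shows that each of its derivatives also tends to zero pointwise. By dominated convergence, for every multi-index $\alpha$,
\begin{equation}\label{eq:L1}
\int_{|t|\le\Omega\sqrt n}|\partial^\alpha(\chi-\chi_q)|\,dt=o(n^{-1/2}).
\end{equation}

\smallskip\emph{Step 5: smoothing.}
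Let $Z$ be independent of the data, with an infinitely differentiable characteristic function supported in the unit ball. Put $\delta=1/(\Omega\sqrt n)$. If a signed measure has a smooth compactly supported Fourier transform $F$, integration by parts bounds its density at $y$ by
\begin{equation}\label{eq:inv}
C(1+|y|)^{-r-1}\max_{|\alpha|\le r+1}\int|\partial^\alpha F| .
\end{equation}
By \eqref{eq:ode}, the law of $T_*+\delta Z$ is thus within $O(\tau_n)$, in total variation, of the convolution of $\Phi$ with the law of $\delta Z$. If $s=3$, then by \eqref{eq:L1} it is within $o(n^{-1/2})$ of the corresponding convolution of $(1+n^{-1/2}q)\phi$.

For $K\in\mathcal K$, let $K_\epsilon$ be the set of points within distance $\epsilon$ of $\partial K$. The part of $K_\epsilon$ in a ball of radius $R$ has volume at most $C\epsilon R^{r-1}$. This follows from the coarea formula: the level surfaces of the signed distance to $\partial K$ bound convex sets, so their area inside the ball is at most that of the sphere. Summing over dyadic radii gives $\int_{K_\epsilon}(1+|y|)^{-r-1}dy\le C\epsilon$.

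Choose $c_0$ with $P(|Z|\le c_0)\ge1/2$. For any $Y$ independent of $Z$,
\[
P(Y\in K_\epsilon)\le2P(Y+\delta Z\in K_{\epsilon+c_0\delta}).
\]
Combining this with \eqref{eq:decay} and \eqref{eq:inv}, we obtain for $|I|\ge n/4$, $|a|\le1/4$ and all $\epsilon\ge0$,
\begin{equation}\label{eq:anti}
P_n\{(\Id+a+U_I)(w+W_I)\in K_\epsilon\}\le C(1+|w|)^k(\epsilon+\delta),
\end{equation}
where $C$ and $k$ depend on neither $K$ nor $\Omega$.

If exactly one of $y,y'$ belongs to $K$, then $y\in K_{|y-y'|}$. Conditioning on $Z$ and using \eqref{eq:anti} with $I=\{1,\ldots,n\}$, $a=0$ and $w=0$, we get
\[
|P_n(T_*\in K)-P_n(T_*+\delta Z\in K)|\le C\delta .
\]
The same bound holds for the effect of smoothing on the normal and Edgeworth measures, since their densities are bounded by $C(1+|y|)^{-r-1}$.

\smallskip\emph{Step 6: the remainder.}
Split $\{1,\ldots,n\}$ into three blocks $I_1,I_2,I_3$, each of size at least $n/4$. By \eqref{eq:approx}, with high probability,
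\[
|T-T_*|\le\sum_{j,l=1}^3\Delta_{jl},\qquad \Delta_{jl}=C(1+|W_{I_j}|)^{k'}\rho_{I_l},
\]
for some $k'$. If this holds and exactly one of $T,T_*$ belongs to $K$, then $T_*\in K_{9\Delta_{jl}}$ for some pair $(j,l)$. The variable $\Delta_{jl}$ does not involve some block $I$. Condition on the observations outside $I$, and apply \eqref{eq:anti} with $w=W_{I^c}$ and $a=U_{I^c}$. This gives
\[
P_n(T_*\in K_{9\Delta_{jl}})\le P_n(|U_{I^c}|>1/4)+CE_n[(1+|W_{I^c}|)^k(\Delta_{jl}+\delta)]\le o(\tau_n)+C\delta .
\]
The last step uses \eqref{eq:bennett}, the independence of the blocks and Lemma \ref{lem:calc}(1). The bound is uniform in $K$.

With $\Omega=\Omega_0$ we have $\delta=O(\tau_n)$, and Steps 5 and 6 prove the first conclusion. If $s=3$ and \eqref{eq:NL} holds, they show that $\sqrt n$ times the supremum in the second conclusion has upper limit at most $C/\Omega$. Every $\Omega$ is then admissible and $C$ does not depend on it, so the limit is zero.
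\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
Apply Lemma \ref{lem:general} to the representations in Theorem \ref{thm:rep}. The statement under A.1--A.6 follows from Lemma \ref{lem:implies}.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:lr}}
\begin{proof}
All statements hold with high probability. For $u\in[0,1]$ put $\theta_u=\theta_0+u\h h$ and $\zeta_u=(\kappa(\theta_u),u\h h)$. Since $|\bar f(\theta_u)|\le C\varepsilon$, \eqref{eq:kappa} gives $|\zeta_u|\le C\varepsilon$. The first $r$ coordinates of $\{\int_0^1\bar m(v\zeta_u)\,dv\}\zeta_u$ equal $-\bar f(\theta_0)$. Hence, by \eqref{eq:plug},
\[
\kappa(\theta_u)\approx(\Gs)^{-1}\{\bar f(\theta_0)+uG\h h\}
\]
uniformly in $u$. Using $\h\zeta\approx\bar z$ and \eqref{eq:plug} again, $\bar m(\zeta_u)$ and $\bar m(u\h\kappa,\h h)$ are linearisable at $M$, uniformly in $u$, with linear terms which are affine in $u$.

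The Hessian of $\ell$ at $\theta_u$ is the Schur complement $\bar m_{22}-\bar m_{21}\bar m_{11}^{-1}\bar m_{12}$ evaluated at $\zeta_u$. Taylor's formula at the stationary points $\h\theta$ and $\h\kappa$ gives $R_1=n\h h^TS_1\h h$ and $R_2=n\h\kappa^TS_2\h\kappa$, where
\[
S_1=2\int_0^1u\nabla^2\ell(\theta_u)\,du,\qquad S_2=-2\int_0^1u\,\bar m_{11}(u\h\kappa,\h h)\,du .
\]
These matrices are linearisable at $\Sigma_\theta^{-1}$ and $\Gs$ respectively.

If $r=p$, then $\h\kappa=0$ by \eqref{eq:ee}, and $R_2=0$. Otherwise $\h\kappa$ lies in the kernel of $\h G^T$. This kernel is the range of $\h\Sigma_\kappa$, and $B^T$ is injective on it. So $\h\kappa=\h DB^T\h\kappa$, where $\h D=\h\Sigma_\kappa B(B^T\h\Sigma_\kappa B)^{-1}$. The matrix $\h D^TS_2\h D$ is linearisable at $(B^T\Sigma_\kappa B)^{-1}$.

In the definition of $T$, replace $\h\Sigma_\theta$ and $B^T\h\Sigma_\kappa B$ by $S_1^{-1}$ and $(\h D^TS_2\h D)^{-1}$. The two blocks of the new vector have squared norms $R_1$ and $R_2$. By \eqref{eq:exact}, this vector satisfies the hypothesis of Lemma \ref{lem:general}. Take $K$ to be a product of centred balls. The Edgeworth term is odd, so its integral over $K$ vanishes.
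\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:corr}}
\begin{proof}
Let $\varphi(v,\theta)$ collect the arrays in \eqref{eq:list}. It is continuous in $\theta$ and bounded by $C\Lambda^3$. Put
\[
e_n(v)=\sup_{|\theta-\theta_0|\le n^{-1/4}}|\varphi(v,\theta)-\varphi(v,\theta_0)| .
\]
Then $Ee_n\to0$, and Lemmas \ref{lem:calc}(3) and \ref{lem:local} give $n^{-1/2}|\bar\varphi(\h\theta)-E\varphi(V,\theta_0)|\approx0$. By the bracketing argument in the proof of Lemma \ref{lem:local}, the means of the first two arrays lie in any fixed neighbourhood of $(G,\Gs)$ with high probability. Since $(\beta,\Xi)$ is linear in the other three expectations,
\begin{equation}\label{eq:coefhat}
n^{-1/2}(|\h\beta-\beta|+|\h\Xi-\Xi|)\approx0 .
\end{equation}

Next, $n^{-1/2}|\bar A|\le n^{-1}+|\bar A|^2\approx0$. Hence $n^{-1/2}T_kT_l\approx n^{-1/2}W_kW_l=W_k\bar X_l$. Put $d_j=\beta_j-\sum_k\Xi_{jkk}$ and $A'_{jk}=A_{jk}-\sum_l\Xi_{jkl}X_l$. Then
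\[
\tilde T+n^{-1/2}d\approx(\Id+\overline{A'})W .
\]
The coefficients \eqref{eq:coef} for $A'$ are $d$ and $0$. By Lemma \ref{lem:general}, the left side has Edgeworth density $(1+n^{-1/2}d^Tx)\phi(x)$. This is within $O(n^{-1})$ in $L^1$ of $\phi(x-n^{-1/2}d)$. As $\mathcal K$ is invariant under translation, the first claim follows.

For the second claim, put $b=\beta_1+\Xi_{111}(x^2-1)$, and let $\h b$ be its estimate. The event in \eqref{eq:onesided} is
\[
T_1-n^{-1/2}(\h b-b)\le x+n^{-1/2}b .
\]
By \eqref{eq:coefhat}, subtracting $n^{-1/2}(\h b-b)$ from $T_1$ preserves the relation $T\approx(\Id+\bar A)W$. By Lemma \ref{lem:general}, the left side therefore has distribution function
\[
\Phi(y)-n^{-1/2}\phi(y)\{\beta_1+\Xi_{111}(y^2-1)\}+o(n^{-1/2}),
\]
uniformly in $y$. At $y=x+n^{-1/2}b$ this equals $\Phi(x)+o(n^{-1/2})$.
\end{proof}

\end{document}
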